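# No choice of weights helps: lower bounds for copositive weighted LCPs on Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract** Gowda proved that a copositive weighted linear complementarity problem satisfying an interiority condition is solvable for every weight in the symmetric cone, and suggested that this may lead to interior point methods. We prove lower bounds for feasible methods that move through solutions of these problems, with the weights chosen freely at every moment. Suppose the algebra has rank $r\ge5$ and its cone is not polyhedral. We construct a strictly copositive instance in which every continuous curve of weighted solutions that takes the complementarity gap from $1$ to $2^{-O(r)}$ must double the gap at least $2^{r-4}$ times. On $\mathbb S^2\times\mathbb R^{r-2}$, this count is optimal within a factor of $16$. On every non-polyhedral symmetric cone, we also give a fixed instance in which interior weighted solutions obeying a fraction-to-the-boundary rule converge at best sublinearly. In contrast, on $\mathbb R^r$, Gowda's hypotheses always yield a nonnegative weight with a straight path to a solution.

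**Keywords** Weighted LCPs · Interior point system · Euclidean Jordan algebra · Copositive linear transformation · Lower bound

**Mathematics Subject Classification** 90C33 · 90C51 · 17C20

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra of rank $r$ with symmetric cone $V_+$ and the trace inner product. For a linear transformation $M$ on $V$, a weight $w\in V_+$, and $q\in V$, the *weighted linear complementarity problem* wLCP$(M,w,q)$ [5,15] is

$$x\ge0,\qquad y=Mx+q\ge0,\qquad x\circ y=w. \tag{1}$$

The case $w=0$ is LCP$(M,q)$. For $w>0$, (1) is the *interior point system* IPS$(M,w,q)$. Let $S$ be the solution set of LCP$(M,0)$. We call $(M,q)$ *admissible* if $M$ is copositive on $V_+$ and $\langle q,x\rangle>0$ for all nonzero $x\in S$. If $M$ is strictly copositive, then $S=\{0\}$ and $(M,q)$ is admissible for every $q$.

**Theorem 1** ([7], Theorem 2) *If $(M,q)$ is admissible, then the solution set of (1) is nonempty and compact for each $w\ge0$.*

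Gowda observed that solutions for weights tending to zero accumulate at solutions of LCP$(M,q)$, and raised the prospect of interior point methods for copositive problems. Since Theorem 1 makes every weight available, one may hope to escape a bad central path by changing the weight. We ask whether this is possible.

Throughout, $y$ denotes $Mx+q$. We call $x$ *feasible* if $x,y\ge0$, and put

$$\operatorname{gap}(x):=\langle x,y\rangle,\qquad \mathcal W:=\{x: x\ge0,\ y\ge0,\ x\circ y\ge0\}.$$

Thus $\mathcal W$ is the union of the solution sets of all the problems (1). It contains every *weighted path* $x\circ y=\mu w$, $\mu>0$, and every feasible point with $\|x\circ y-\mu e\|\le\mu$ for some $\mu$, where $e$ is the unit element.

We use two notions to measure the work of a method.

- A curve $x(\tau)$ makes $k$ *climbs* from $\alpha$ to $\beta$ if there are times $\tau_1<\tau_1'<\dots<\tau_k<\tau_k'$ with gap at most $\alpha$ at each $\tau_i$ and at least $\beta$ at each $\tau_i'$.
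- For $0<\theta<1$, a feasible sequence is *$\theta$-damped* if $x^{k+1}\ge\theta x^k$ and $y^{k+1}\ge\theta y^k$ for all $k$. This says that each step goes at most the fraction $1-\theta$ of the way to the boundary. The direction of the step is unrestricted.

On $\mathbb R^r$, the set $\mathcal W$ is convex, and for admissible data some weighted path contains a ray ending at a solution (Proposition 4). Our main result, Theorem 2, shows that this fails on every other algebra of rank $r\ge5$. For suitable strictly copositive data, every route in $\mathcal W$ from a large gap to a small one needs $2^{r-4}$ climbs if it is a curve, and $\theta2^{r-6}$ steps if it is a damped sequence. Theorem 3 gives an upper bound on climbs that matches this within a constant factor on $\mathbb S^2\times\mathbb R^{r-2}$, where $\mathbb S^2$ is the algebra of real symmetric $2\times2$ matrices. Theorem 4 rules out linear convergence of damped interior sequences in $\mathcal W$, already on $\mathbb S^2$.

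For monotone problems, weighted paths are well behaved; see Monteiro and Pang [12], Yoshise [18], and the recent superlinear method of Mohammad-Nezhad et al. [11]. The same holds for $\mathbf P_*$-matrices [9]. The closest lower bounds we know are of two kinds. Morris [13] and Savani and von Stengel [16] constructed complementary pivoting paths that are exponentially long for each of the finitely many choices of missing label. Allamigeon et al. [1,2] and Kaul and Végh [8] proved exponential bounds near central paths of linear programs, with data of exponential bit length. These are polyhedral constructions, so they cannot give a bound valid on all of $\mathcal W$. Our bound allows all weights, even weights chosen with knowledge of the solution, and uses data of polynomial bit length.

The construction borrows the folding device of Ben-Tal and Nemirovski [3], in the form of the sawtooth approximation of $t^2$ used by Yarotsky [17]. Written as an LCP, this folding has Murty's matrix [14]. We combine it with two classical facts: the matrix square root is monotone, while the matrix absolute value is not convex [4]. The folding produces a convex function of a parameter, and one $2\times2$ block produces a locally concave function that almost cancels it. Every nonnegative weight pushes both outputs upward. A single linear inequality on their sum then confines $\mathcal W$ to a thin winding channel.

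Section 2 contains preliminary material and the case of $\mathbb R^r$. Section 3 contains the exponential lower bound and the upper bound. Section 4 gives the example with sublinear convergence.

## 2 Preliminaries

We follow the notation of [6,7]. In particular, $x^+$ is the projection of $x$ onto $V_+$, $x^-=x^+-x$, $|x|=x^++x^-$, and $x\sqcap y=x-(x-y)^+$. The map $L_y:x\mapsto y\circ x$ is invertible when $y>0$.

**Proposition 1**

*(i) Let $x,y\ge0$, $z=x-y$, and $E=x\sqcap y$. Then $x=z^++E$, $y=z^-+E$, and*
$$\langle x,y\rangle=\langle|z|,E\rangle+\|E\|^2\ge\|E\|^2.$$

*(ii) In $\mathbb R$ or $\mathbb S^2$, if $x,y\ge0$ and $x\circ y\ge0$, then $x\sqcap y\ge0$.*

*(iii) In $\mathbb R$ or $\mathbb S^2$, for any $z$ and any $w\ge0$, the elements $x=\frac12(z+\sqrt{z^2+4w})$ and $y=x-z$ satisfy $x,y\ge0$ and $x\circ y=w$.*

*(iv) If $y\ge0$ and $x\circ y>0$, then $x>0$.*

*Proof.* Item (i) follows from $\langle z^+,z^-\rangle=0$, which also gives $\langle|z|,E\rangle=\langle z^+,y\rangle+\langle z^-,x\rangle\ge0$.

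Monotonicity of the square root ([4], Chapter V) gives $\sqrt{z^2+4w}\ge|z|$ for $w\ge0$. This proves (iii). It also proves (ii), since $(x+y)^2=(x-y)^2+4x\circ y$ and $2(x\sqcap y)=x+y-|x-y|$.

For (iv), take a spectral decomposition $x=\sum x_if_i$ and note that $0<\langle x\circ y,f_i\rangle=x_i\langle y,f_i\rangle$. □

We need two further facts from [7]. The first is Proposition 2 there, and the second is established in the proof of Theorem 2 there.

**Proposition 2** *Let $(M,q)$ be admissible.*

*(a) Every set of feasible points on which the gap is bounded is a bounded set.*

*(b) For $w\ge0$, the map $(x,y)\mapsto\big(x+y-\sqrt{x^2+y^2+2w},\ y-Mx-q\big)$ has degree one at $0$ over any bounded open set containing its zeros.*

### 2.1 Reduction to a subalgebra

Fix a Jordan frame $f_1,\dots,f_r$. If all off-diagonal Peirce spaces vanish, then $V\cong\mathbb R^r$. Otherwise, after relabeling, there is $z\in V_{12}$ with $z^2=f_1+f_2$ ([6], Chapter IV). Then

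$$U:=\operatorname{span}\{z,f_1,\dots,f_r\}\cong\mathbb S^2\times\mathbb R^{r-2}$$

is a subalgebra with the same unit and trace, and $U_+=U\cap V_+$. This second case occurs exactly when $V_+$ is not polyhedral. Let $\Pi$ be the orthogonal projection onto $U$.

**Proposition 3** *Let $M$ be strictly copositive on $U_+$ and let $q\in U$. Then $M\Pi$ is strictly copositive on $V_+$. In passing from $(M\Pi,q)$ to $(M,q)$, the map $\Pi$ preserves $y$, the gap, feasibility, membership in $\mathcal W$, and $\theta$-damping. For $w>0$ in $V$, every solution of* IPS$(M,\Pi w,q)$ *is the projection of a solution of* IPS$(M\Pi,w,q)$.

*Proof.* Self-duality gives $\Pi(V_+)\subseteq U_+$. As $\Pi e=e$, the map $\Pi$ preserves the trace and strict positivity. So $\langle x,M\Pi x\rangle=\langle\Pi x,M\Pi x\rangle>0$ for $0\ne x\ge0$.

For $y\in U$, associativity of the inner product gives $\Pi(x\circ y)=(\Pi x)\circ y$. The preservation statements follow.

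If $(\bar x,y)$ solves IPS$(M,\Pi w,q)$, put $x=L_y^{-1}w$. Then $x>0$ by Proposition 1(iv). Moreover $(\Pi x)\circ y=\Pi w=\bar x\circ y$, so $\Pi x=\bar x$. □

### 2.2 The polyhedral case

**Proposition 4** *Let $V=\mathbb R^r$, let $(M,q)$ be admissible, and let $x^*$ solve* LCP$(M,q)$.

*(a) For each $x^0\in\mathcal W$, the segment from $x^0$ to $x^*$ lies in $\mathcal W$. The sequence $x^*+\theta^k(x^0-x^*)$ is $\theta$-damped and has gap $O(\theta^k)$.*

*(b) There are $d\ge0$ and $0\ne w\ge0$ such that $x^*+\tau d$ solves* wLCP$(M,\mu(\tau)w,q)$ *for all $\tau\ge0$, where $\mu(\tau)$ is one of $\tau$, $\tau+\tau^2$, $\tau^2$.*

*Proof.* Here $\mathcal W$ is the feasible polyhedron, which gives (a).

For (b), first suppose there is a nonzero $d\in S$. Then

$$(x^*+\tau d)\circ(y^*+\tau Md)=\tau w,\qquad w:=x^*\circ Md+d\circ y^*\ge0.$$

Since $d$ minimizes $\langle x,Mx\rangle$ on the orthant, $(M+M^T)d\ge0$. Hence $\langle w,e\rangle=\langle x^*,(M+M^T)d\rangle+\langle d,q\rangle>0$.

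If $S=\{0\}$, Theorem 1 gives a solution $u$ of LCP$(M,-q)$. Put $v=Mu-q$ and $d=x^*+u$. Then $Md=y^*+v\ge0$ and

$$(x^*+\tau d)\circ(y^*+\tau Md)=(\tau+\tau^2)\,d\circ Md.$$

If $d\ne0$, then $d\circ Md\ne0$ because $d\notin S$. If $d=0$, then $x^*=0$ and $q=0$. In that case replace $d$ by a solution of IPS$(M,e,0)$, and take $w=e$ and $\mu=\tau^2$. □

## 3 The main lower bound

**Theorem 2** *Suppose $V_+$ is not polyhedral and $r\ge5$. For every integer $R\ge2$, there are a strictly copositive $M$, a vector $q$, and numbers $0<\varepsilon<\alpha<\beta<1$, with $\beta=R\alpha$ and $\log(1/\varepsilon)=O(r+\log R)$, such that the following hold.*

*(i) Every continuous curve in $\mathcal W$ from a point with gap at least $1$ to a point with gap at most $\varepsilon$ makes at least $2^{r-4}$ climbs from $\alpha$ to $\beta$. If it consists of polynomial arcs of degree at most $p$, it has at least $2^{r-4}/p$ arcs.*

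*(ii) Every $\theta$-damped sequence in $\mathcal W$ between two such points has at least $\theta\,2^{r-6}$ steps.*

*(iii) For every $w>0$ with $\alpha<\operatorname{tr}w<\beta$,* IPS$(M,w,q)$ *has at least $2^{r-3}+1$ solutions.*

*Moreover, $M+M^T$ has at most one negative eigenvalue. When $V=\mathbb S^2\times\mathbb R^{r-2}$, the entries of $M$ and $q$ are rationals with $O(r+\log R)$ bits, and* LCP$(M,q)$ *has exactly one solution.*

By Proposition 3, it suffices to treat $V=\mathbb S^2\times\mathbb R^{r-2}$.

### 3.1 The construction

Put $n=r-4$ and

$$c=2^{-6n-21}/R,\qquad \delta=2^{n+1}c,\qquad c_k=2^{n-k}c\quad(0\le k\le n).$$

Then $\delta^2\le c$, $8\delta^3\le c^2$, and $\delta\sqrt n\le1/100$. Let $0<\lambda\le1/10$. Theorem 2 uses $\lambda=1/10$, and Corollary 1 will use a smaller value. Set

$$\varepsilon=\lambda\delta^6/10,\qquad \alpha=64\delta^3,\qquad \beta=2^{-3n-12}c^2=R\alpha.$$

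Write $x=(s,u,\xi,X)$ and $y=(\sigma,v,\eta,Y)$ in $\mathbb R\times\mathbb R\times\mathbb R^n\times\mathbb S^2$. Define the following affine functions of $x$:

$$t=s-1,\qquad a_0=t-c_0,\qquad a_k=a_{k-1}+2\xi_k-c_k,\qquad \Lambda=\sum_{k=0}^n\Big(c_ka_k+\frac{c_k^2}2\Big).$$

Let

$$A=\begin{bmatrix}1&-2\\-2&5\end{bmatrix},\qquad Z(t)=\begin{bmatrix}-2t&1\\1&0\end{bmatrix}.$$

Note that $\frac16I\le A\le6I$ and $\|A\|=\sqrt{34}<6$. We define $y=Mx+q$ by

$$\begin{aligned}
\sigma&=\lambda\big(s+2\delta^3-\langle A,X\rangle-\Lambda-u\big),\\
v&=(u+t)/\delta,\\
\eta_k&=\xi_k+a_{k-1}\qquad(1\le k\le n),\\
Y&=X-Z(t).
\end{aligned}\tag{2}$$

For $\lambda=1/10$, these data have the stated bit length.

**Lemma 1** *$M$ is strictly copositive, and $M+M^T$ has at most one negative eigenvalue.*

*Proof.* Let $x\ge0$ and $\zeta=\sum\xi_k$. The linear part of $a_k$ is $s+2\sum_{j\le k}\xi_j$, so the linear part of $\Lambda$ is at most $\delta s+\delta\zeta$. Therefore

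$$\begin{aligned}
\langle x,Mx\rangle&\ge\lambda s\big((1-\delta)s-6\|X\|-\delta\zeta-u\big)+\frac{u(u+s)}\delta+\zeta^2+s\zeta+\|X\|^2+2sX_{11}\\
&\ge(\|X\|-3\lambda s)^2+\lambda(1-\delta-9\lambda)s^2+u^2+\zeta^2.
\end{aligned}$$

This is positive unless $x=0$. On the whole hyperplane $s=0$, the quadratic form equals $u^2/\delta+\zeta^2+\|X\|^2\ge0$, which gives the second claim. □

### 3.2 A balance equation

Define

$$T=\{c,3c,\dots,\delta-c\},\qquad B=\{(2j+\tfrac12)c:0\le j<2^n\}\cup\{\delta\},$$

and let $d=d(t)$ be the distance from $t$ to $T$. The set $T$ has $2^n$ points. The points of $B$ and $T$ alternate, beginning and ending with a point of $B$. We will show that, in $\mathcal W$, the gap is small when $t\in T$ and large when $t\in B$.

For feasible $x$, put

$$E=X\sqcap Y,\qquad m=\min\{u,\delta v\},\qquad m_k=\min\{\xi_k,\eta_k\},\qquad D=\Lambda-\tfrac12(t^2-d^2).$$

Thus $X=Z(t)^++E$ and $u=t^-+m$.

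**Lemma 2** *For feasible $x$,*

$$4\sum\xi_k\eta_k=a_n^2-d^2+2D,\qquad 2c\sum m_k\le D\le\delta\sum m_k,\qquad \big||a_n|-d\big|\le D/c.$$

*Proof.* We have $\eta_k+\xi_k=a_k+c_k$ and $\eta_k-\xi_k=a_{k-1}$. Hence $4\xi_k\eta_k=(a_k+c_k)^2-a_{k-1}^2$. Summing and using $a_0+c_0=t$ gives $4\sum\xi_k\eta_k=a_n^2-t^2+2\Lambda$, which is the first identity. We also have

$$a_k=|a_{k-1}|-c_k+2m_k. \tag{3}$$

Fix $t$, and first suppose that all $m_k$ vanish. Let $J_k=\{\pm c_{k+1}\pm\dots\pm c_n\}$, with $J_n=\{0\}$. The set $J_{k-1}$ is symmetric, and its positive part is $c_k+J_k$. So (3) gives $\operatorname{dist}(a_{k-1},J_{k-1})=\operatorname{dist}(a_k,J_k)$. Since $T=c_0+J_0$, we get $|a_n|=d$. The first identity now gives $D=0$.

Next, raise the $m_j$ in (3) from zero to their actual values, one at a time. Raising $m_j$ increases $a_j$ by $2m_j$ and changes each later $a_k$ by at most $2m_j$. Since $\sum_{k>j}c_k=c_j-c$, the increase in $\Lambda$ lies between $2cm_j$ and $4c_jm_j\le\delta m_j$. The total change in $a_n$ is at most $2\sum m_j\le D/c$. □

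Let $g(t)=1+t-\langle A,Z(t)^+\rangle$. The first equation of (2) becomes

$$\frac\sigma\lambda+\langle A,E\rangle+D+m=h(t),\qquad h(t):=2\delta^3+g(t)-\frac{t^2}2+\frac{d(t)^2}2-t^-. \tag{4}$$

At a feasible point, $\sigma$, $D$, and $m$ are nonnegative. In $\mathcal W$ we also have $E\ge0$, by Proposition 1(ii). So *on $\mathcal W$, all four terms on the left of (4) are nonnegative, whatever the weight.*

**Lemma 3** *The continuous function $h$ has the following properties.*

*(a) On $[0,\delta]$, $\ \delta^3+d^2/2\le h\le3\delta^3+d^2/2$.*

*(b) On $[0,\infty)$, $\ h\ge\delta^3$.*

*(c) $h$ is strictly increasing on $[-1,0]$, and $h(-c)<-\delta^3$.*

*(d) On $[-1,\delta]$, $\ h+\delta^3\le c^2$.*

*Proof.* Let $\rho=\sqrt{1+t^2}$. Squaring verifies that

$$|Z(t)|=\frac1\rho\begin{bmatrix}1+2t^2&-t\\-t&1\end{bmatrix},$$

which is positive definite with eigenvalues $\rho\pm t$. Using $Z^+=(Z+|Z|)/2$, we obtain

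$$g(t)=3+2t-\frac{3+2t+t^2}\rho=t^2\,\frac{2+2t-\rho}{\rho(1+\rho)},\qquad g'(t)=2-\frac{2-t+t^3}{\rho^3}.$$

For $t\ge0$ we have $1\le\rho\le1+t$, and hence

$$\frac{t^2}2-t^3\le\frac{t^2}{2+t}\le g(t)\le\frac{t^2}2+t^3.$$

This gives (a).

For $t\ge\delta$ we have $d=t-\delta+c$ and

$$h(t)\ge2\delta^3+\frac{t^2}{2+t}+\frac{d^2-t^2}2.$$

The right side is at least $\delta^3$ at $t=\delta$. Its derivative is $1-4/(2+t)^2-\delta+c\ge c-\delta^2\ge0$. This gives (b).

On $[-1,0]$ we have $d=c-t$, so $h=2\delta^3+g+c^2/2+(1-c)t$. There $0\le t^3-t\le1/2$, so $g'\ge-1/2$ and $h'\ge1/4$. Since $d\le c$ on $[0,\delta]$, (d) follows from (a) and this monotonicity. Finally, $h(-c)\le c^2-c/4<-\delta^3$. □

Call a feasible point *confined* if $-c<t\le\delta$ and $D\le c^2$.

**Lemma 4**

*(a) A feasible point with $t\ge0$ has gap greater than $\varepsilon$.*

*(b) A confined point satisfies $|a_n|\le3c$ and $\sum\xi_k\eta_k\le2D$.*

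*(c) A point of $\mathcal W$ with $t\le\delta$ is confined and has gap less than $1$. If $t\in T$, its gap is at most $\alpha$.*

*(d) If $\lambda=1/10$, a point of $\mathcal W$ with $t\in B$ has gap at least $\beta$.*

*Proof.* Write the gap as $G=s\sigma+uv+\sum\xi_k\eta_k+\langle X,Y\rangle$. Note that $uv=m(m+|t|)/\delta$.

(a) Here $s\ge1$, so $\sigma\le G$. By Proposition 1(i), $\|E\|\le\sqrt G$ and $m\le\sqrt G$. By Lemma 2, $D\le\delta\sqrt{nG}\le\sqrt G$. So (4) and Lemma 3(b) give $\delta^3\le G/\lambda+8\sqrt G$. For $G\le\varepsilon$, the right side would be at most $\delta^6/10+0.8\,\delta^3<\delta^3$.

(b) We have $d\le2c$ and $D/c\le c$. Lemma 2 gives $|a_n|\le3c$ and $|a_n^2-d^2|\le5D$. Hence $4\sum\xi_k\eta_k\le7D$.

(c) Each term on the left of (4) lies in $[0,h]$. By Lemma 3(c,d), the point is confined. We have $s\sigma\le h$, $uv\le2h$, and $\sum\xi_k\eta_k\le2h$. Also $\operatorname{tr}E\le6h$ and $|Z(t)|\le2I$, so

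$$\langle X,Y\rangle\le12h+36h^2\le13h.$$

Thus $G\le18h<1$. For $t\in T$ we have $h\le3\delta^3$, so $G\le\alpha$.

(d) Here $t\ge c/2$ and $d\ge c/2$, so $h\ge c^2/8$. One of the four terms in (4) is therefore at least $c^2/32$.

- If it is $\sigma/\lambda$, then $G\ge c^2/320$.
- If it is $\langle A,E\rangle$, then $|Z(t)|\ge I/2$ gives $G\ge\frac12\operatorname{tr}E\ge c^2/384$.
- If it is $m$, then $G\ge mt/\delta\ge2^{-n-7}c^2$.
- If it is $D$, then $G\ge\sum m_k^2\ge D^2/(n\delta^2)\ge2^{-2n-12}c^2/n$.

In each case $G\ge\beta$. □

### 3.3 Proof of Theorem 2

Take $\lambda=1/10$. By Lemma 4(a,c), the curve or sequence starts with $t>\delta$ and ends with $t<0$.

(i) The curve reaches the values of $t$ in $T\cup B$ for the first time in decreasing order. Each of the $2^n$ points of $T$ is followed by a point of $B$. By Lemma 4(c,d), this gives $2^n$ climbs.

Consequently, every level in $(\alpha,\beta)$ is attained at least $2^{n+1}+1$ times. On a polynomial arc of degree at most $p$, the gap is a polynomial of degree at most $2p$. If there are finitely many arcs, choose a level that is not the constant value of the gap on any of them. Each arc attains it at most $2p$ times, so there are at least $2^n/p$ arcs.

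(ii) Consider a $\theta$-damped step from a feasible $x$ to a confined $x'$, and write $\Delta$ for differences. From (2), $4\Delta\xi_k\Delta\eta_k=(\Delta a_k)^2-(\Delta a_{k-1})^2$. Summing, and using $\xi\le\xi'/\theta$, $\eta\le\eta'/\theta$, and Lemma 4(b), we get

$$(\Delta t)^2\le(\Delta a_n)^2+4\sum(\xi_k\eta_k'+\xi_k'\eta_k)\le(\Delta a_n)^2+\frac{16c^2}\theta.$$

Since $a_n+c=\xi_n+\eta_n$, both $a_n'+c$ and $a_n+c$ lie in $[0,4c/\theta]$. Hence $|\Delta t|\le6c/\theta$.

After the last iterate with $t>\delta$, every iterate is confined. The number of steps is therefore at least $\theta\delta/(6c)=\theta2^n/3\ge\theta2^{r-6}$.

(iii) Let $w_0$ be the first component of $w$. For $t\ge-1$ and $\tau\in[0,1]$, put $s=1+t$. Use Proposition 1(iii) to determine $u,\xi_1,\dots,\xi_n,X$ successively, so that $uv$, $\xi_k\eta_k$, and $X\circ Y$ equal $\tau$ times the corresponding components of $w$. The resulting point $x(t,\tau)$ is continuous in $(t,\tau)$. It belongs to $\mathcal W$ whenever $\sigma(t,\tau)\ge0$.

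Put $f(t)=s\,\sigma(t,1)-w_0$. Each zero of $f$ gives a solution of IPS$(M,w,q)$, and $f(-1)<0$.

If $t\in T$ and $f(t)\ge0$, then $x(t,1)\in\mathcal W$ has gap at least $\operatorname{tr}w>\alpha$. This contradicts Lemma 4(c).

Suppose $t\in B$ and $f(t)\le0$. As $\sigma(t,0)=\lambda h(t)>0$, some $\tau$ satisfies $0\le s\,\sigma(t,\tau)\le w_0$. Then $x(t,\tau)\in\mathcal W$ has gap at most $\operatorname{tr}w<\beta$. This contradicts Lemma 4(d).

So $f$ alternates in sign along the $2^{n+1}+2$ points of $\{-1\}\cup B\cup T$. It has at least $2^{n+1}+1$ zeros.

Finally, at a solution of LCP$(M,q)$, the quantities $E$, $m$, and $m_k$ vanish. The solution is thus determined by $t$, with $h(t)\ge0$ and $(1+t)h(t)=0$. By Lemma 3, exactly one $t\ge-1$ satisfies these conditions. Existence follows from Theorem 1, and Lemma 1 supplies the remaining assertions. □

### 3.4 Wide neighborhoods and an upper bound

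Many methods use the wide neighborhoods

$$\mathcal N_\kappa=\Big\{x: x>0,\ y>0,\ P(y^{1/2})x\ge\frac{\operatorname{gap}(x)}\kappa\,e\Big\},$$

where $P$ is the quadratic representation. These sets need not lie in $\mathcal W$. Rescaling one row of (2) extends the step bound to them.

**Corollary 1** *Let $V$ be as in Theorem 2, and let $\kappa\ge r$ be an integer. There are a strictly copositive $M$, a vector $q$, and $\varepsilon>0$ with $\log(1/\varepsilon)=O(r+\log\kappa)$ such that Theorem 2(ii) holds for sequences in $\mathcal W\cup\mathcal N_\kappa$.*

*Proof.* Take $R=2$ and $\lambda=\delta^3/(36\kappa)$, and extend the data by Proposition 3. Let $x\in\mathcal N_\kappa$ have gap $G$, and use the coordinates of $\Pi x$. It suffices to show that $t\le\delta$ forces $\Pi x$ to be confined and $G<1$. The proof of (ii) then applies unchanged.

Pair the inequality defining $\mathcal N_\kappa$ with the idempotent of the coordinate $s$. This gives $G\le\kappa s\sigma\le2\kappa\sigma$. Hence

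$$|\langle A,E\rangle|\le6\sqrt G\le\sqrt{72\kappa\sigma}\le\frac\sigma{2\lambda}+\delta^3.$$

By (4) and Lemma 3(d),

$$0\le\frac\sigma{2\lambda}+D+m\le h(t)+\delta^3\le c^2.$$

So $t>-c$, $D\le c^2$, and $G\le4\kappa\lambda c^2<1$. □

We next show that the number of climbs in Theorem 2 is nearly the largest possible on $\mathbb S^2\times\mathbb R^{r-2}$. The proof is a standard regular value argument [10].

**Theorem 3** *Let $(M,q)$ be admissible, $N=\dim V$, and $0<\varepsilon<\alpha<\beta<1$. Some continuous curve in $\mathcal W$ goes from gap at least $1$ to gap at most $\varepsilon$ with fewer than $2^{N-1}$ climbs from $\alpha$ to $\beta$. For $V=\mathbb S^2\times\mathbb R^{r-2}$, this bound is $2^r$.*

*Proof.* On $\{x>0,\ y>0,\ \mu>0\}$, let $\Phi(x,\mu)=(x\circ y)/\mu$. Put $\mu_0=\varepsilon/2$, $\mu_1=(\alpha+\beta)/2$, and $\mu_2=2$. By Sard's theorem, there is a common regular value $w>0$ of $\Phi$ and the three maps $\Phi(\cdot,\mu_i)$. We take $\operatorname{tr}w$ so close to $1$ that

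$$\mu_0\operatorname{tr}w<\varepsilon,\qquad \alpha<\mu_1\operatorname{tr}w<\beta,\qquad \mu_2\operatorname{tr}w>1.$$

The set $\{\Phi=w,\ \mu_0\le\mu\le\mu_2\}$ is compact by Propositions 1(iv) and 2(a). It is a one-dimensional manifold whose boundary consists of its points with $\mu\in\{\mu_0,\mu_2\}$.

Consider the map in Proposition 2(b) with weight $\mu_2w$. At a zero, its first component has derivative

$$(\Delta x,\Delta y)\mapsto L_{x+y}^{-1}(y\circ\Delta x+x\circ\Delta y).$$

By the choice of $w$, all zeros are nonsingular. As the degree is one, their number is odd. Some arc of the manifold therefore joins $\mu_2$ to $\mu_0$.

By Bézout's theorem, the $N$ quadratic equations $x\circ y=\mu_1w$ have at most $2^N$ nonsingular solutions. An arc with $k$ climbs contains at least $2k+1$ of them. Hence $k<2^{N-1}$. □

**Remarks.** (1) The bounds concern the geometry of weighted solutions and use no complexity assumption. The LCP given by (2) can be solved to any accuracy by bisection on $h$. We make no claim about infeasible methods, or about arbitrary weights defined through products other than $x\circ y$.

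(2) For $r\times r$ symmetric matrices, Theorems 2 and 3 place the worst-case number of unavoidable climbs between $2^{r-4}$ and $2^{r(r+1)/2-1}$. We do not know the correct exponent there.

## 4 An example with sublinear convergence

The instances above grow with $r$. We now show that a single instance can exclude any bound of order $\log(1/\varepsilon)$ on the number of damped interior steps in $\mathcal W$.

**Example 1.** On $\mathbb S^2$, let

$$M\begin{bmatrix}v&t\\t&u\end{bmatrix}=\begin{bmatrix}v&-t-2u-2v\\-t-2u-2v&4t+5u+8v\end{bmatrix},\qquad q=\begin{bmatrix}-1&2\\2&-7\end{bmatrix}.$$

The quadratic form of $M$ is

$$\begin{aligned}Q(t,u,v)&=v^2-4tv-2t^2+8uv+5u^2\\&=(v-2t)^2+2t^2+5u^2+8(uv-t^2),\end{aligned}$$

so $M$ is strictly copositive. Parametrize $X$ and $Y=MX+q$ as

$$X=\begin{bmatrix}1+v&t\\t&u\end{bmatrix},\qquad Y=\begin{bmatrix}v&-t-2u-2v\\-t-2u-2v&1+4t+5u+8v\end{bmatrix}.$$

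Feasibility implies $u,v\ge0$ and $t^2\le(1+v)u$. With $G=\langle X,Y\rangle$, direct multiplication gives

$$G=u+v+Q(t,u,v),\qquad G+(X\circ Y)_{12}=2u(t+2u+3v). \tag{5}$$

In $\mathcal W$ we have $|(X\circ Y)_{12}|\le G/2$, and therefore

$$\tfrac43u(t+2u+3v)\le G\le4u(t+2u+3v). \tag{6}$$

The point $t=u=v=0$ solves LCP$(M,q)$ and is strictly complementary. It is the only solution. Indeed, a solution with $u=0$ has $t=0$, and then $v=0$ by (5). A solution with $u>0$ has $t=-2u-3v$ by (6), and satisfies $XY=0$. Then $(XY)_{21}=-v(u+3v)$ gives $v=0$, and $(XY)_{22}=u(1-3u)$ gives $u=1/3$. But this makes $\det X=-1/9$.

**Theorem 4** *Suppose $V_+$ is not polyhedral. There are a strictly copositive $M$ and a vector $q$ with the following property. For every $\theta\in(0,1)$ and every infinite $\theta$-damped sequence in $\mathcal W$ with $x^0>0$ and $y^0>0$, there is $\gamma>0$ such that*

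$$\operatorname{gap}(x^k)\ge\gamma\,(k+1)^{-6}\qquad\text{for all }k\ge0.$$

*Proof.* Extend Example 1 to $\mathbb S^2\times\mathbb R^{r-2}$ as $(M\oplus I,\ q\oplus0)$, and then to $V$ by Proposition 3. Projection onto $\mathbb S^2$ preserves the hypotheses on the sequence and does not increase the gap. So it suffices to treat Example 1.

Let $G\downarrow0$ in $\mathcal W$. By Proposition 2(a) and uniqueness of the solution, $(t,u,v)\to0$. By (6), $G=o(u+v)$. The first equation of (5) then gives $u+v=2t^2(1+o(1))$. Also $u\ge t^2(1-o(1))$. Using (6) again, we find $G_*>0$ such that every point of $\mathcal W$ with $0<G\le G_*$ satisfies

$$0<t\le1,\qquad u+v\le3t^2,\qquad t^3\le G\le9t^3. \tag{7}$$

Every $\theta$-damped step from $X$ to $X'$ satisfies $G'\ge\theta^2G$ and

$$Q(\Delta t,\Delta u,\Delta v)=\langle\Delta X,\Delta Y\rangle\ge-\langle X,Y'\rangle-\langle X',Y\rangle\ge-2G'/\theta.$$

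Suppose both points satisfy (7) and $t'<t$. Then $|\Delta u|,|\Delta v|\le3t^2$, and

$$Q(\Delta t,\Delta u,\Delta v)\le-(\Delta t)^2+5(\Delta v)^2+8|\Delta u\,\Delta v|+5(\Delta u)^2\le-(\Delta t)^2+162t^4.$$

Hence $(t-t')^2\le180t^3/\theta$. Moreover, $9t'^3\ge G'\ge\theta^2t^3$. It follows that

$$t'^{-1/2}-t^{-1/2}\le\frac{t-t'}{2t'^{3/2}}\le21\,\theta^{-3/2}. \tag{8}$$

The bound $t'^{-1/2}-t^{-1/2}\le21\theta^{-3/2}$ is trivial when $t'\ge t$.

Let $G_k>0$ be the gap of the $k$th iterate. We need only consider $k$ with $G_k\le G_*$. Let $j$ be the least index such that $G_i\le G_*$ for all $j\le i\le k$. Then $G_j\ge\min\{G_0,\theta^2G_*\}$, so by (7), $t_j^{-1/2}$ is bounded independently of $k$. Summing (8) gives $t_k^{-1/2}=O(k+1)$. Since $G_k\ge t_k^3$, the theorem follows. □

**Corollary 2** *The following are equivalent for a Euclidean Jordan algebra $V$.*

*(a) $V_+$ is polyhedral.*

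*(b) For every admissible $(M,q)$, there are $\theta\in(0,1)$, weights $w^k>0$, and solutions $x^k$ of* IPS$(M,w^k,q)$ *that form a $\theta$-damped sequence whose gaps tend to zero at a geometric rate.*

*Proof.* If (a) holds, apply Proposition 4(a), starting from a solution of IPS$(M,e,q)$. All iterates are strictly feasible, so $w^k=x^k\circ y^k>0$. If (a) fails, Theorem 4 shows that (b) fails. □
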